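\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\T}{\top}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vo}{\boldsymbol{0}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}

\title{Sparse Packetized Predictive Control with Unbounded Bursts,\\
and the Exact Horizon under Independent Dropouts}
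\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nagahara, Quevedo and \O stergaard proved that all control packets satisfying a suitable quadratic constraint are stabilizing, provided that the actuator buffer never runs empty. We extend their theorem to random bursts of dropouts of unbounded length, with zero input when the buffer is empty, and we enlarge the slack allowed in the constraint. For independent dropouts of probability $p$, our condition is necessary and sufficient. A reachable single-input plant with spectral radius $|\lambda_1|$ and Mahler measure $M$ can be stabilized in mean square by packets of length $N$ if and only if $p|\lambda_1|^2<1$ and $p^NM^2<1$. In that case the weights can be chosen so that every feasible packet, including the sparsest, is stabilizing. For independent dropouts we also find the optimal mean-square decay rate, for any number of inputs.
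\end{abstract}

\section{Packetized Control with Unbounded Dropouts}
\label{sec:model}

The plant studied in this note is
\begin{equation}
 \vx(k+1)=A\vx(k)+Bu(k)+\vw(k),\qquad k=0,1,2,\dots,
 \label{eq:plant}
\end{equation}
with state $\vx(k)\in\R^n$, input $u(k)\in\R^\nu$, a given initial state $\vx(0)$, and a disturbance satisfying $\|\vw(k)\|_2\le\bar w$.
In packetized predictive control (PPC), the controller observes $\vx(k)$ and transmits a packet $\vu(k)\in\R^{\nu N}$ of $N$ planned inputs.
We write $d(k)=1$ if the packet is dropped and $d(k)=0$ if it arrives.
An arriving packet replaces the contents of a buffer.
At each step the actuator removes the first input from the buffer and applies it.
The buffer is initially empty, and an empty buffer gives $u(k)=0$.

Let $\F_k$ denote the history up to and including the choice of $\vu(k)$. It contains the states and packets up to time $k$, and the dropouts and disturbances before time $k$.
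A \emph{causal scheme} is any rule, possibly nonlinear or randomized, which chooses $\vu(k)$ from the preceding history.

\begin{ass}[Dropouts]
\label{ass:drop}
There are an integer $0\le L\le N-1$ and a number $0\le p<1$ such that, for every $k\ge L$,
\[
 \Pr\{d(k)=1\mid\F_k\}\le p\quad\text{whenever}\quad d(k-1)=\dots=d(k-L)=1 .
\]
For $L=0$ the inequality is required at all times.
\end{ass}

Thus the first $L$ dropouts of a burst are unrestricted, and each further one has conditional probability at most $p$.
Three cases are of particular interest.
\emph{Bounded dropouts}, at most $N-1$ in a row, correspond to $L=N-1$ and $p=0$.
\emph{Independent dropouts}, by which we mean $\Pr\{d(k)=1\mid\F_k\}=p\in(0,1)$ for all $k$, correspond to $L=0$.
A two-state Markov channel is covered by $L=1$, with $p$ the probability that a dropout is followed by another.

\section{Sparse Control Packet Design for Mean-Square Stability}
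\label{sec:design}

For a state $\vx$ and a packet $\vu$ with entries $u_0,\dots,u_{N-1}$, define the predictions $\vx_0=\vx$ and $\vx_{i+1}=A\vx_i+Bu_i$.
With $\|\vx\|_Q^2\eq\vx^\T Q\vx$ and weights $P,Q>0$, put
\[
 q(\vx,\vu)\eq\sum_{i=1}^{N-1}\|\vx_i\|_Q^2,\qquad
 J(\vx,\vu)\eq q(\vx,\vu)+\|\vx_N\|_P^2,\qquad
 \|\vx\|_{W^\star}^2\eq\min_{\vu}J(\vx,\vu).
\]
To obtain packets with few nonzero entries, Nagahara, Quevedo and \O stergaard \cite{NQO12} introduced the problem
\begin{equation}
 \text{minimize}\quad\|\vu\|_0\quad\text{subject to}\quad J(\vx(k),\vu)\le\|\vx(k)\|_W^2 .
 \label{eq:opt}
\end{equation}
We call a packet \emph{feasible} if it satisfies the constraint, and we call $\E\eq W-W^\star$ the \emph{slack}.

Theorem~2.1 of \cite{NQO12}, proved in \cite[Theorem~14]{NQO14}, concerns undisturbed, reachable, single-input plants with bounded dropouts.\footnote{We use the conventions of the journal version \cite{NQO14}: the sum in $J$ starts at $i=1$, as it does in the vector form of the problem in \cite{NQO12}; bursts have length at most $N-1$; and $c$ is computed from the block rows of the prediction matrix.}
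It takes $P$ from the Riccati equation without input penalty. It then states that all feasible packets are stabilizing if $0<\E<(1-\rho)P/c$, where $\rho=1-\lambda_{\min}(QP^{-1})$ and $c$ depends on $N$.
The extensions to delays \cite{BNO19} and to disturbances \cite{BNO21} also assume bounded dropouts.

Unbounded dropouts have been studied for other forms of PPC.
Stability conditions for given designs appear in \cite{QON11,QN12}.
Closest to our question are \cite{GSAGM06,FDH13}, which treat optimal quadratic control with buffered input sequences; \cite{FDH13} gives bounds on the packet length needed for stability.
Without buffering, the critical probability of independent dropouts has a well-known closed form in two cases \cite{Elia05,SSFPS07}.
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$ in order of decreasing modulus, and let $M\eq\prod_i\max\{1,|\lambda_i|\}$ be the Mahler measure.
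For an unstable plant, the critical probability is $M^{-2}$ if there is one input and $|\lambda_1|^{-2}$ if $B$ is invertible.
We are not aware of an earlier closed form for general packet lengths.

Our results are expressed through one quantity.
For $h\ge1$ let $\C_h\eq[A^{h-1}B,\dots,AB,B]$, and define
\begin{equation}
 \theta_h(p)\eq\max_{T}\Bigl(p^{\,\rank(T\C_h)}\,|\det A_T|^2\Bigr)^{1/s},\qquad 0^0\eq1 .
 \label{eq:theta}
\end{equation}
The maximum is over all $1\le s\le n$ and all complex $s\times n$ matrices $T$ of rank $s$ such that $TA=A_TT$ for some matrix $A_T$.
The eigenvalues of $A_T$ are $s$ of the eigenvalues of $A$, so only finitely many values occur in \eqref{eq:theta}.

If $\nu=1$ and $(A,B)$ is reachable, then each pair $(A_T,TB)$ is reachable, and hence $\rank(T\C_h)=\min\{s,h\}$.
By Schur triangularization, any $s$ eigenvalues of $A$ occur as those of some $A_T$. In this case, therefore,
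\begin{equation}
 \theta_h(p)=\max_{1\le s\le n}\Bigl(p^{\min\{s,h\}}\,|\lambda_1\cdots\lambda_s|^2\Bigr)^{1/s}.
 \label{eq:theta1}
\end{equation}

Finally, for $S\ge0$ and a matrix $C$, define $\Pi(S,C)$ by
\[
 \|\vy\|^2_{\Pi(S,C)}\eq\min_{\vv}\|\vy+C\vv\|_S^2 .
\]
The minimum is attained at $\vv=-(C^\T SC)^\dagger C^\T S\vy$, where $\dagger$ denotes the pseudoinverse.

\begin{thm}[Mean-Square Stability]
\label{thm:stability}
Let Assumption~\ref{ass:drop} hold, put $h\eq N-L$, and suppose that $\theta_h(p)<1$.
Then the following procedure can be carried out.
\begin{enumerate}
\item[(i)] Take any $Q>0$ and any $\E$ with $0\le\E<Q$.
\item[(ii)] Find $S>0$ satisfying the modified Riccati equation
\begin{equation}
 S=Q+pA^\T SA+(1-p)A^\T\Pi(S,\C_h)A .
 \label{eq:ric}
\end{equation}
\item[(iii)] With $K_j\eq-(\C_j^\T S\C_j)^\dagger\C_j^\T S$, define $Y\ge0$ and $D\ge0$ by
\[
 \|\vx\|_Y^2\eq q(\vx,K_NA^N\vx),\qquad
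 \|\vz\|_D^2\eq q\left(\vo,\begin{bmatrix}\vo_{\nu L}\\K_hA\vz\end{bmatrix}\right).
\]
\item[(iv)] Take $\eta>0$ so small that $\Delta\eq Q-\E-\eta(Y+\E)>0$, and take
\[
 t\ge1+\eta+(1+\eta^{-1})(L+1)\lambda_{\max}(DQ^{-1}).
\]
If $h=1$, one may take $\eta=0$ and $t=1$ instead.
\item[(v)] Put $P\eq tS$ and $W\eq W^\star+\E$.
\end{enumerate}
For these weights there are constants $C_0$ and $\gamma>1$ such that every causal choice of feasible packets gives
\begin{equation}
 \Ex\|\vx(k)\|_2^2\le C_0\bigl(\gamma^{-k}\|\vx(0)\|_2^2+\bar w^2\bigr),\qquad k\ge0 .
 \label{eq:bound}
\end{equation}
If $\bar w=0$, then also $\vx(k)\to\vo$ almost surely.
\end{thm}

The next theorem bounds the performance of every scheme that uses the buffer of Section~\ref{sec:model}, whether or not it is based on \eqref{eq:opt}.

\begin{thm}[Converse]
\label{thm:converse}
Let $\bar w=0$ and $0<p<1$, and suppose that $\Pr\{d(k)=1\mid\F_k\}\ge p$ for all $k$.
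For any causal scheme, let $\vx^{(i)}(k)$ be the state when $\vx(0)$ is the $i$-th unit vector. Then
\[
 \sum_{i=1}^n\Ex\|\vx^{(i)}(k)\|_2^2\ge p^N\,\theta_N(p)^k,\qquad k\ge N .
\]
\end{thm}

\begin{cor}[Exact Horizon]
\label{cor:exact}
For independent dropouts and $\bar w=0$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some causal scheme gives $\Ex\|\vx(k)\|_2^2\to0$ for every initial state.
\item[(b)] $\theta_N(p)<1$.
\item[(c)] For all $Q>0$ and $0\le\E<Q$ there is $P>0$ such that, with $W=W^\star+\E$, a bound \eqref{eq:bound} holds for every causal choice of feasible packets.
\end{enumerate}
For a reachable single-input plant, these statements hold if and only if
\begin{equation}
 p\,|\lambda_1|^2<1\qquad\text{and}\qquad N>\frac{2\log M}{\log(1/p)} .
 \label{eq:exact}
\end{equation}
For any plant, $\theta_N(p)$ is the infimum of the numbers $\sigma>0$ for which some causal scheme achieves $\Ex\|\vx(k)\|_2^2=O(\sigma^k)$ from every initial state.
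\end{cor}

Theorem~\ref{thm:stability} contains the theorem of \cite{NQO12}.
Indeed, take a reachable single-input plant, $L=N-1$ and $p=0$.
Then $\theta_1(0)=0$, we may take $t=1$, and \eqref{eq:ric} is the Riccati equation of \cite{NQO12}.
With $R=B^\T PB$ and $K=-R^{-1}B^\T PA$, completing the square gives
\begin{equation}
 \|A\vx+Bu\|_P^2=\|\vx\|_{P-Q}^2+R(u-K\vx)^2 .
 \label{eq:square}
\end{equation}
Summing along the predictions, $J(\vx,\vu)=\|\vx\|_{P-Q}^2+R\sum_{i=0}^{N-1}(u_i-K\vx_i)^2$, so $W^\star=P-Q$, as in \cite{NQO12}.
The constant used there is
\[
 c=(1+\rho+\dots+\rho^{N-1})\max_{\vu\ne\vo}\ \max_{1\le i\le N}\frac{\|\vx_i\|_P^2}{J(\vo,\vu)},
\]
with predictions starting from $\vo$.
The packet $[0,\dots,0,1]^\T$ shows that the maximum is at least one.
Since $(1-\rho)P\le Q$, the earlier condition forces $\E<Q/(1+\rho+\dots+\rho^{N-1})$, whereas step~(i) allows every $\E<Q$.

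In this special case the bound on the slack is sharp.
For $\E=Q$, the packet with $u_0=K\vx+R^{-1/2}\|\vx\|_Q$ and $u_i=K\vx_i$ for $i\ge1$ is feasible.
By \eqref{eq:square}, it keeps $\|\vx(k)\|_P$ constant when there are no dropouts or disturbances.

\section{Stability Analysis}
\label{sec:proofs}

Both directions of Corollary~\ref{cor:exact} rest on one identity.
If $Z>0$, then $\Pi(Z,C)=Z^{1/2}(I-\Lambda)Z^{1/2}$, where $\Lambda$ is the orthogonal projection onto the range of $Z^{1/2}C$. Hence
\begin{equation}
 \det\bigl(pZ+(1-p)\Pi(Z,C)\bigr)=p^{\,\rank C}\det Z .
 \label{eq:det}
\end{equation}
The same holds for Hermitian $Z$ and complex $C$, with $\Pi$ defined by a minimum over complex vectors.

\subsection{Solvability of the Riccati equation}

Equations of the type \eqref{eq:ric}, and their solution by monotone iteration, are treated in \cite{SSFPJS04,SSFPS07}, where solvability in general is tested by a matrix inequality.
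Determinants have been used to derive necessary conditions over erasure channels; see \cite{DV13}.
We show that the determinant conditions become sufficient once they are imposed on every quotient $A_T$ of the plant.
The perturbed eigenvector in the proof is a standard device of nonlinear Perron--Frobenius theory \cite{LN12}.

\begin{lem}[Solvability]
\label{lem:ric}
If $0\le p<1$ and $\theta_h(p)<1$, then \eqref{eq:ric} has a solution $S>0$ for every $Q>0$.
\end{lem}

\begin{proof}
Write $\Ric(S)\eq pA^\T SA+(1-p)A^\T\Pi(S,\C_h)A$.
This map is monotone and positively homogeneous on $\{S\ge0\}$, it is continuous on $\{S>0\}$, and $pA^\T SA\le\Ric(S)\le A^\T SA$.
We claim that
\begin{equation}
 \Ric(\bar S)<\bar S\quad\text{for some }\bar S>0 .
 \label{eq:super}
\end{equation}
Since $\theta_h$ is continuous in $p$ and $\Ric$ is nondecreasing in $p$, it suffices to prove the claim for $p>0$.

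Suppose that it fails. For $\varepsilon>0$, the continuous map
\[
 S\longmapsto\frac{\Ric(S)+\varepsilon I}{\tr(\Ric(S)+\varepsilon I)}
\]
sends the nonempty compact convex set $\{S:\tr S=1,\ S\ge\varepsilon(\|A\|_2^2+n\varepsilon)^{-1}I\}$ into itself.
Brouwer's theorem gives $S_\varepsilon>0$ of trace one with
\[
 \Ric(S_\varepsilon)+\varepsilon I=\mu_\varepsilon S_\varepsilon,\qquad \mu_\varepsilon\le\|A\|_2^2+n\varepsilon .
\]
As \eqref{eq:super} fails, $\mu_\varepsilon>1$.
Along a sequence $\varepsilon\to0$ we have $\mu_\varepsilon\to\mu\ge1$ and $S_\varepsilon\to S_0\ge0$, with $\tr S_0=1$.
For all $\vy$ and $\vv$,
\[
 p\|A\vy\|_{S_\varepsilon}^2\le\mu_\varepsilon\|\vy\|_{S_\varepsilon}^2
 \le p\|A\vy\|_{S_\varepsilon}^2+(1-p)\|A\vy+\C_h\vv\|_{S_\varepsilon}^2+\varepsilon\|\vy\|_2^2 .
\]
Passing to the limit first, and then minimizing over $\vv$, we obtain
\begin{equation}
 pA^\T S_0A\le\mu S_0\le\Ric(S_0).
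 \label{eq:limit}
\end{equation}

Factor $S_0=T^\T T$, where $T$ has $s\ge1$ linearly independent rows.
Since $p>0$, the first inequality in \eqref{eq:limit} shows that $\ker T$ is invariant under $A$.
Thus $TA=A_TT$ for some $A_T$.
Also $\Pi(S_0,\C_h)=T^\T\Pi(I,T\C_h)T$. As $T$ is onto, the second inequality becomes
\[
 \mu I\le A_T^\T\bigl(pI+(1-p)\Pi(I,T\C_h)\bigr)A_T .
\]
Taking determinants and using \eqref{eq:det},
\[
 1\le\mu^s\le p^{\,\rank(T\C_h)}|\det A_T|^2\le\theta_h(p)^s<1 .
\]
This contradiction proves \eqref{eq:super}.

Now scale $\bar S$ so that $Q+\Ric(\bar S)\le\bar S$.
The iteration $S\mapsto Q+\Ric(S)$, started at $Q$, is nondecreasing and bounded by $\bar S$.
Its limit is positive definite and, by continuity, solves \eqref{eq:ric}.
\end{proof}

\subsection{Stability of all feasible packets}

Following the approach of \cite{QN11,NQO14}, we examine the loop at the instants when packets arrive.
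Our Lyapunov function is $V(\vx)\eq\|\vx\|_{Q+W^\star}^2$, with the weights of Theorem~\ref{thm:stability}.

\begin{lem}[Contraction]
\label{lem:contraction}
Let $\vu$ be feasible at $\vx$, and continue its predictions $\vx_i$ beyond $i=N$ with zero inputs.
Let $m\ge1$ be a random integer such that $j\eq\max\{m-1-L,0\}$ satisfies $\Pr\{j\ge l+1\}\le p\Pr\{j\ge l\}$ for all $l\ge0$. Then
\[
 \Ex V(\vx_m)\le V(\vx)-\|\vx\|_\Delta^2 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: the stage cost.}
Feasibility, and comparison with the packet $K_NA^N\vx$, give
\[
 q(\vx,\vu)+t\|\vx_N\|_S^2\le\|\vx\|_{W^\star+\E}^2\le\|\vx\|_{Y+\E}^2+t\|A^N\vx\|^2_{\Pi(S,\C_N)} .
\]
Since $\vx_N=A^N\vx+\C_N\vu$, the last term is at most $t\|\vx_N\|_S^2$. Therefore, whatever the value of $t$,
\begin{equation}
 q(\vx,\vu)\le\|\vx\|_{Y+\E}^2 .
 \label{eq:stage}
\end{equation}

\emph{Step 2: a comparison packet at $\vx_m$.}
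Fix $m$, and note that $1\le m-j\le L+1$.
Write $\Pi\eq\Pi(S,\C_h)$. Define $\vz_0\eq\vx_N$ and
\[
 \vz_{l+1}\eq
 \begin{cases}
  A\vz_l,&0\le l<j,\\
  A\vz_l+\C_hK_hA\vz_l,&j\le l<m.
 \end{cases}
\]
Extend $\vu$ by zeros. For each $l=j,\dots,m-1$, add the $h$ inputs $K_hA\vz_l$ to this sequence at the times $L+l+1,\dots,N+l$.
All these times lie between $m$ and $m+N-1$.
Hence the resulting trajectory $\tilde\vx_i$ from $\vx$ has $\tilde\vx_m=\vx_m$, and its inputs at the times $m,\dots,m+N-1$ form a packet for the state $\vx_m$.

Let $\boldsymbol\xi_i^l$ be the response to the $l$-th added block at times $i\le N+l$, and put $\boldsymbol\xi_i^l=\vo$ for $i>N+l$.
By the definition of $D$, we have $\sum_i\|\boldsymbol\xi_i^l\|_Q^2=\|\vz_l\|_D^2$.
At times $i>N+l$ the response is $A^{i-N-l-1}\C_hK_hA\vz_l$, which is already included in $\vz_{i-N}$.
Consequently $\tilde\vx_{m+N}=\vz_m$ and, for $1\le i<m+N$,
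\[
 \tilde\vx_i=\vy_i+\sum_{l=j}^{m-1}\boldsymbol\xi_i^l,\qquad
 \vy_i\eq\begin{cases}\vx_i,&i<N,\\ \vz_{i-N},&i\ge N.\end{cases}
\]
There are at most $L+1$ blocks. The inequalities of Young and Cauchy--Schwarz, and the choice of $t$, now yield
\begin{align}
 V(\vx_m)&\le\sum_{i=m}^{m+N-1}\|\tilde\vx_i\|_Q^2+t\|\vz_m\|_S^2\notag\\
 &\le(1+\eta)\sum_{i=1}^{m+N-1}\|\vy_i\|_Q^2
   +(1+\eta^{-1})(L+1)\sum_{l=j}^{m-1}\|\vz_l\|_D^2+t\|\vz_m\|_S^2\notag\\
 &\le(1+\eta)\,q(\vx,\vu)+t\Bigl(\sum_{l=0}^{m-1}\|\vz_l\|_Q^2+\|\vz_m\|_S^2\Bigr).
 \label{eq:candidate}
\end{align}
If $h=1$, all $\boldsymbol\xi_i^l$ vanish, and the final bound holds with $\eta=0$ and $t=1$.

For $j\le l<m$ we have $\|\vz_{l+1}\|_S^2=\|A\vz_l\|_\Pi^2$.
By \eqref{eq:ric} and $\Pi\le S$, this implies $\|\vz_l\|_Q^2+\|\vz_{l+1}\|_S^2\le\|\vz_l\|_S^2$.
Applying this for $l=m-1,\dots,j+1$ bounds the last bracket in \eqref{eq:candidate} by
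\[
 f(j)\eq\sum_{l=0}^{j}\|A^l\vx_N\|_Q^2+\|A^{j+1}\vx_N\|_\Pi^2 .
\]

\emph{Step 3: averaging.}
Put $\pi_l\eq\Pr\{j\ge l\}$.
Equation \eqref{eq:ric} reads $S=Q+A^\T\Pi A+pA^\T(S-\Pi)A$. Since $p\pi_l\ge\pi_{l+1}$,
\[
 \pi_l\|A^l\vx_N\|_S^2-\pi_{l+1}\|A^{l+1}\vx_N\|_S^2
 \ge\pi_l\|A^l\vx_N\|_Q^2+(\pi_l-\pi_{l+1})\|A^{l+1}\vx_N\|_\Pi^2 .
\]
The right-hand sides sum to $\Ex f(j)$ and the left-hand sides telescope. Hence $\Ex f(j)\le\|\vx_N\|_S^2$.
Combining this with \eqref{eq:candidate}, feasibility and \eqref{eq:stage}, we get
\[
 \Ex V(\vx_m)\le J(\vx,\vu)+\eta\,q(\vx,\vu)
 \le\|\vx\|_{W^\star+\E}^2+\eta\|\vx\|_{Y+\E}^2=V(\vx)-\|\vx\|_\Delta^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Step (ii) is possible by Lemma~\ref{lem:ric}, and step (iv) because $\E<Q$.
Feasible packets exist because $\E\ge0$.
Below, $C$ denotes constants depending only on the plant, $N$, $L$, $p$ and the design.

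By \eqref{eq:ric}, $pA^\T SA<S$, so $p|\lambda_1|^2<1$.
Fix $\alpha>\max\{1,|\lambda_1|\}$ with $p\alpha^2<1$.
Let $k_0<k_1<\cdots$ be the arrival times, and consider one interval, of length $m=k_{i+1}-k_i$.
Write $\Ex_i$ for expectation given $\F_{k_i+1}$.
By Assumption~\ref{ass:drop}, the conditional law of $m$ satisfies the hypothesis of Lemma~\ref{lem:contraction}.
In particular, $m>L+l$ has conditional probability at most $p^l$. Likewise $\Pr\{k_0\ge L+l\}\le p^l$.
So all arrival times are almost surely finite. Moreover, uniformly in $i$ and in the history, $\Ex_i(\gamma\alpha^2)^m$ is bounded for $\gamma$ near $1$, and $\Ex_i[(\gamma^m-1)\alpha^{2m}]\to0$ as $\gamma\downarrow1$.

Let $\vx_l$ be the predictions of the packet received at time $k_i$. Feasibility, $P,Q>0$ and \eqref{eq:plant} give
\[
 \|\vx_l\|_2\le C\alpha^l\|\vx(k_i)\|_2,\qquad
 \|\vx(k_i+l)-\vx_l\|_2\le C\alpha^l\bar w,\qquad 0\le l\le m .
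\]
We use Lemma~\ref{lem:contraction}, $\Delta>0$, and the inequality $V(\vy+\vy')\le(1+\delta)V(\vy)+(1+\delta^{-1})V(\vy')$.
For sufficiently small $\delta>0$ and $\gamma-1>0$, they give a constant $\kappa\in(0,1)$ such that
\begin{align}
 \Ex_i\bigl[\gamma^mV(\vx(k_{i+1}))\bigr]&\le\kappa V(\vx(k_i))+C\bar w^2,\label{eq:drift}\\
 \Ex_i\sum_{l=0}^{m-1}\gamma^l\|\vx(k_i+l)\|_2^2&\le C\bigl(V(\vx(k_i))+\bar w^2\bigr).\label{eq:between}
\end{align}
The input is zero before $k_0$, so the tail bound on $k_0$ gives
\begin{equation}
 \Ex\sum_{l=0}^{k_0}\gamma^l\|\vx(l)\|_2^2\le C\bigl(\|\vx(0)\|_2^2+\bar w^2\bigr).
 \label{eq:initial}
\end{equation}

Fix $k$, and put $\varphi_i\eq\Ex[\gamma^{k_i}V(\vx(k_i))\mathbf 1_{\{k_i\le k\}}]$ and $\psi_i\eq\Ex[\gamma^{k_i}\mathbf 1_{\{k_i\le k\}}]$.
Then $\sum_i\psi_i\le\sum_{l\le k}\gamma^l\le C\gamma^k$.
By \eqref{eq:drift}, $\varphi_{i+1}\le\kappa\varphi_i+C\bar w^2\psi_i$, and \eqref{eq:initial} bounds $\varphi_0$.
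Summing over $i$ gives $\sum_i\varphi_i\le C(\|\vx(0)\|_2^2+\gamma^k\bar w^2)$.
The time $k$ lies either before $k_0$ or in an interval $[k_i,k_{i+1})$. Thus \eqref{eq:between} and \eqref{eq:initial} imply
\[
 \gamma^k\,\Ex\|\vx(k)\|_2^2\le C\bigl(\|\vx(0)\|_2^2+\bar w^2\bigr)+C\sum_i(\varphi_i+\bar w^2\psi_i)
 \le C\bigl(\|\vx(0)\|_2^2+\gamma^k\bar w^2\bigr),
\]
which is \eqref{eq:bound}.
If $\bar w=0$, then $\sum_k\|\vx(k)\|_2^2$ has finite expectation, and so $\vx(k)\to\vo$ almost surely.
\end{proof}

\subsection{Necessity}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We may assume $\theta\eq\theta_N(p)>0$.
Let $T$ attain the maximum in \eqref{eq:theta}; then $A_T$ is invertible.
Multiplying $T$ on the left by an invertible matrix, we arrange that $TT^*=I$.

Let $\vb(k)\in\R^{\nu N}$ be the contents of the buffer, padded with zeros, just before packet $k$ is due. Thus $\vb(0)=\vo$. Define
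\[
 \vz(k)\eq T\bigl(A^N\vx(k)+\C_N\vb(k)\bigr).
\]
If the packets $k,\dots,k+N-1$ are all dropped, then $T\vx(k+N)=\vz(k)$.
This event has probability at least $p^N$ given $\F_k$, so
\begin{equation}
 \Ex\|\vx(k+N)\|_2^2\ge p^N\,\Ex\|\vz(k)\|_2^2 .
 \label{eq:xz}
\end{equation}

After transmission $k$, the buffer holds $\vb'=\vb(k)+(1-d(k))\vv(k)$, where $\vv(k)\eq\vu(k)-\vb(k)$ is $\F_k$-measurable.
Applying the first input of $\vb'$ and shifting the others gives
\[
 A^N\vx(k+1)+\C_N\vb(k+1)=A\bigl(A^N\vx(k)+\C_N\vb'\bigr).
\]
Therefore
\[
 \vz(k+1)=A_T\bigl(\vz(k)+(1-d(k))\,T\C_N\vv(k)\bigr).
\]
Define positive definite matrices by $X_0\eq I$ and
\[
 Z_l\eq A_T^*X_lA_T,\qquad X_{l+1}\eq pZ_l+(1-p)\Pi(Z_l,T\C_N).
\]
The conditional dropout probability is at least $p$, and $\Pi(Z_l,T\C_N)\le Z_l$. Hence, for every choice of $\vv(k)$,
\[
 \Ex\bigl[\|\vz(k+1)\|_{X_l}^2\bigm|\F_k\bigr]\ge\|\vz(k)\|_{X_{l+1}}^2 .
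\]
By iteration, $\Ex\|\vz(k)\|_2^2\ge\|A_T^NT\vx(0)\|_{X_k}^2$.
By \eqref{eq:det}, $\det X_{l+1}=\theta^s\det X_l$, and so $\det X_k=\theta^{sk}$.
Now sum over the $n$ unit initial states. Using $TT^*=I$ and the arithmetic--geometric mean inequality,
\[
 \sum_{i=1}^n\Ex\|\vz^{(i)}(k)\|_2^2\ge\tr\bigl((A_T^N)^*X_kA_T^N\bigr)
 \ge s\,\theta^k|\det A_T|^{2N/s}\ge\theta^{k+N}.
\]
Together with \eqref{eq:xz}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Theorem~\ref{thm:converse} gives (a)$\Rightarrow$(b), Theorem~\ref{thm:stability} with $L=0$ gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(a) is immediate.

Next consider \eqref{eq:theta1} with $h=N$.
The terms with $s\le N$ are at most $p|\lambda_1|^2$, and the others are at most $(p^NM^2)^{1/s}$. So \eqref{eq:exact} implies (b).
Conversely, assume (b). The term $s=1$ gives $p|\lambda_1|^2<1$.
If $M>1$, let $s$ be the number of eigenvalues outside the unit circle; then $p^NM^2\le p^{\min\{s,N\}}M^2<1$.
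If $M=1$, then $p^NM^2<1$ holds trivially.

Finally, Theorem~\ref{thm:converse} excludes every rate $\sigma<\theta_N(p)$.
For $\sigma>\theta_N(p)$, the variables $\sigma^{-k/2}\vx(k)$ and $\sigma^{-k/2}u(k)$ obey the plant $(\sigma^{-1/2}A,\sigma^{-1/2}B)$, for which \eqref{eq:theta} equals $\theta_N(p)/\sigma<1$.
Apply Theorem~\ref{thm:stability} to that plant.
In the original variables, this means choosing a packet that is feasible for the scaled plant at $\vx(k)$ and multiplying its entry $u_i$ by $\sigma^{i/2}$.
The result is $\Ex\|\vx(k)\|_2^2=O(\sigma^k)$.
\end{proof}

\section{Packets from Orthogonal Matching Pursuit}
\label{sec:omp}

Stacking the weighted predictions $Q^{1/2}\vx_1,\dots,Q^{1/2}\vx_{N-1},P^{1/2}\vx_N$ writes the cost as $J(\vx,\vu)=\|G\vu-H\vx\|_2^2$, and then $W^\star=H^\T(I-GG^\dagger)H$.
The online problem therefore has the same form as in \cite{NQO12}; only the weights, which are computed offline, have changed.
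The controller needs neither acknowledgments nor memory.

Orthogonal matching pursuit (OMP) \cite{PRK93} adds one column of $G$ at a time, refits by least squares, and stops once the constraint holds.
It stops at the latest when the residual is orthogonal to all columns, since the cost is then $\|\vx\|_{W^\star}^2\le\|\vx\|_W^2$.
Theorem~\ref{thm:stability} thus covers the OMP packets as well as the minimizers of \eqref{eq:opt}.
By Corollary~\ref{cor:exact}, under independent dropouts suitably weighted OMP stabilizes the plant whenever any causal scheme with the same buffer does.
As in \cite{NQO12}, the theorem does not bound the number of nonzero entries that OMP selects.

\section{Example}
\label{sec:example}

The single-input plant simulated in \cite{NQO12} has poles $-1.4396$, $1.0808\pm0.6664i$ and $0.0220$, so $|\lambda_1|^2\approx2.072$ and $M^2\approx5.387$.
By \eqref{eq:exact}, independent dropouts can be tolerated exactly when $p<p_N\eq\min\{|\lambda_1|^{-2},M^{-2/N}\}$. To three decimals,
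\[
 p_1=0.186,\qquad p_2=0.431,\qquad p_N=0.483\quad(N\ge3).
\]
Packets of length three already tolerate the same dropout probabilities as the packets of length ten used there.
The simulation in \cite{NQO12} takes $p=1/2$ and forces an arrival after $N-1$ consecutive dropouts.
That truncation is essential: without it, Theorem~\ref{thm:converse} rules out mean-square stability for every horizon.

The required horizon can also be far smaller than the number of unstable modes.
Consider a reachable single-input plant with $100$ eigenvalues of modulus $1.05$, and let $p=0.1$.
A packet needs $100$ entries to steer an arbitrary state to zero.
But $2\log M/\log(1/p)\approx4.24$, so $N=5$ suffices for mean-square stability, and no causal scheme achieves it with $N=4$.

\begin{thebibliography}{99}

\bibitem{NQO12}
M.~Nagahara, D.~E.~Quevedo, and J.~\O stergaard,
\emph{Sparsely-packetized predictive control by orthogonal matching pursuit},
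Proc. MTNS, 2012; arXiv:1308.0518.

\bibitem{NQO14}
M.~Nagahara, D.~E.~Quevedo, and J.~\O stergaard,
\emph{Sparse packetized predictive control for networked control over erasure channels},
IEEE Trans. Automat. Control, 59 (2014), pp.~1899--1905; arXiv:1307.8242.

\bibitem{BNO19}
M.~Barforooshan, M.~Nagahara, and J.~\O stergaard,
\emph{Sparse packetized predictive control over communication networks with packet dropouts and time delays},
Proc. IEEE CDC, 2019, pp.~8272--8277.

\bibitem{BNO21}
M.~Barforooshan, M.~Nagahara, and J.~\O stergaard,
\emph{Sparse packetized predictive control of disturbed plants over channels with data loss},
arXiv:2108.08681, 2021.

\bibitem{QON11}
D.~E.~Quevedo, J.~\O stergaard, and D.~Ne\v{s}i\'c,
\emph{Packetized predictive control of stochastic systems over bit-rate limited channels with packet loss},
IEEE Trans. Automat. Control, 56 (2011), pp.~2854--2868.

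\bibitem{QN12}
D.~E.~Quevedo and D.~Ne\v{s}i\'c,
\emph{Robust stability of packetized predictive control of nonlinear systems with disturbances and Markovian packet losses},
Automatica, 48 (2012), pp.~1803--1811.

\bibitem{GSAGM06}
V.~Gupta, B.~Sinopoli, S.~Adlakha, A.~Goldsmith, and R.~Murray,
\emph{Receding horizon networked control},
Proc. Allerton Conf., 2006.

\bibitem{FDH13}
J.~Fischer, M.~Dolgov, and U.~D.~Hanebeck,
\emph{On stability of sequence-based LQG control},
Proc. IEEE CDC, 2013.

\bibitem{Elia05}
N.~Elia,
\emph{Remote stabilization over fading channels},
Systems Control Lett., 54 (2005), pp.~237--249.

\bibitem{SSFPS07}
L.~Schenato, B.~Sinopoli, M.~Franceschetti, K.~Poolla, and S.~S.~Sastry,
\emph{Foundations of control and estimation over lossy networks},
Proc. IEEE, 95 (2007), pp.~163--187.

\bibitem{SSFPJS04}
B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I.~Jordan, and S.~S.~Sastry,
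\emph{Kalman filtering with intermittent observations},
IEEE Trans. Automat. Control, 49 (2004), pp.~1453--1464.

\bibitem{DV13}
A.~Diwadkar and U.~Vaidya,
\emph{Limitations for nonlinear observation over erasure channel},
IEEE Trans. Automat. Control, 58 (2013), pp.~454--459.

\bibitem{LN12}
B.~Lemmens and R.~Nussbaum,
\emph{Nonlinear Perron--Frobenius Theory},
Cambridge University Press, 2012.

\bibitem{QN11}
D.~E.~Quevedo and D.~Ne\v{s}i\'c,
\emph{Input-to-state stability of packetized predictive control over unreliable networks affected by packet-dropouts},
IEEE Trans. Automat. Control, 56 (2011), pp.~370--375.

\bibitem{PRK93}
Y.~C.~Pati, R.~Rezaiifar, and P.~S.~Krishnaprasad,
\emph{Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition},
Proc. 27th Asilomar Conf. on Signals, Systems and Computers, 1993, pp.~40--44.

\end{thebibliography}

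\end{document}
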